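# OPTIMAL SAMPLE SIZE OF WEIGHTED REGULARIZATION FOR SPARSE AND LOW-RANK NEURAL NETWORK RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Earlier work shows that weighted $L_1$ and weighted nuclear norm regularization select the support and the rank of a one-hidden-layer network from sufficiently many noiseless samples, without saying how many. We prove finite-sample guarantees for modified versions of both methods, allowing label noise, high-dimensional inputs and a singular Hessian. For sigmoid networks of fixed width $K\ge3$ whose neurons do not nearly cancel, we prove matching minimax lower bounds. At noise level $\sigma$ and signal strength $\beta$, the support requires a sample of order $\sigma^2(\beta^{-(4K-2)}+\beta^{-(4\lfloor K/2\rfloor+2)}\log d)$. The rank $r\ge2$ and the column space of a weight matrix with $s$ nonzero rows require order $\sigma^2\beta^{-(4\lfloor (K-r)/2\rfloor+6)}s\log(ed/s)$. For $\sigma\ge\beta^2$, the upper and lower bounds agree up to constant factors.

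## 1 INTRODUCTION

A network can be compressed by deleting connections or by factoring a weight matrix. Either way, one must decide from data which entries or singular values are zero. Weighted regularization makes this decision by training a pilot network and then penalizing most heavily what the pilot finds small.

Anonymous (n.d.), called WRM below, analyzes this approach for one hidden layer of width $K$ with Gaussian inputs in $\mathbb R^d$. Its main result, Theorem 6.3, states that the two weighted estimators find the true support and rank with probability $1-\delta$ once $N\ge N_1(\delta)$. The labels are noiseless and $N_1(\delta)$ is not quantified. The proof uses at least order $dK\log(dK)$ samples, and the tuning depends on an unknown Łojasiewicz exponent.

We quantify this theorem and determine the best possible sample size for the sigmoid, which is the example in WRM. The difficulty is that a sparse, low-rank matrix may have zero, repeated or collinear columns. The risk then has no uniform curvature, so we work with moment tensors of the neurons instead of the Hessian.

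**Organizations.** Section 2 reviews earlier work. Sections 3 and 4 fix the model and the recovery problems. Section 5 describes the estimators, Section 6 states the results, and Section 7 discusses their limits. Full proofs are in the appendix.

**Contributions.**

- We prove a risk bound with no $\log N$ factor and no condition on the Hessian (Theorem 6.1).
- We prove finite-sample support and rank selection under noise, for general analytic activations (Theorem 6.2).
- For sigmoid-type activations, we find the minimax sample size of both problems, jointly in dimension, signal strength, noise level and confidence (Theorem 6.3).

## 2 RELATED WORK

**Weighted regularization.** Reciprocal weights go back to Zou (2006), and their nuclear norm version appears in Chen et al. (2013). Weights that vanish on large pilot coefficients come from Zou & Li (2008). Dinh & Ho (2020) prove asymptotic feature selection for analytic networks with noise, in fixed dimension and with an unspecified exponent. We borrow their use of a group norm to choose a well-behaved pilot. Measuring relevant directions by averaged gradients is classical (Samarov, 1993).

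**Recovery of compact networks.** Zhong et al. (2017) and Oymak (2018) need linearly independent neurons, and Feng & Simon (2017) assume a regular Hessian. Du et al. (2025) select features from order $s\log d$ samples when the expected Hessian of the link function is nonsingular. That matrix is zero for the sigmoid networks studied here. Fridovich-Keil & Pilanci (2025) recover planted sparse ReLU networks. Without noise, analytic models are identified by finitely many generic samples (Sontag, 2002; Alberti et al., 2026; Grohs & Trödler, 2026). We know of no earlier matching bounds for the noisy problems below.

**Moment methods.** The exponent $4K-2$ also occurs for finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020). Comparing a statistical distance with moment tensors follows Doss et al. (2023), whose dimension-dependent term has an exponent independent of $K$. Ours grows with $K$. Hundrieser et al. (2025) combine Newton's identities with root perturbation for uniform mixtures. Our Lemma A.5 uses that technique to quantify the antipodality theorem of Misawa et al. (2024). Polygons of neurons appear in the computational lower bounds of Diakonikolas et al. (2020). Our main new ingredient is Lemma 6.1, which shows that polygons give the worst exponent at every rank.

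## 3 RESEARCH MODEL

Fix $R\ge1$. Let $\mathcal W$ be the set of $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$ with all $\|w_k\|\le R$, and put
$$h_W(x)=\sum_{k=1}^K\phi(w_k^\top x).$$
For $W^*\in\mathcal W$ and $h^*=h_{W^*}$, we observe
$$y_i=h^*(x_i)+\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,\sigma^2),\quad i=1,\dots,N,$$
where all $x_i,\xi_i$ are independent. WRM treats $\sigma=0$. The *empirical risk* is
$$f_N(W)=\frac1{2N}\sum_{i=1}^N\big(h_W(x_i)-y_i\big)^2 .$$

The norm $\|\cdot\|_{L^2}$ refers to the Gaussian input law, and $\|W\|_{2,1}=\sum_k\|w_k\|$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $K,R,\phi$ and, where it appears, $\kappa$.

## 4 PROBLEM FORMULATION

The minimizers of the expected risk form the set $\mathcal H^*=\{W\in\mathcal W:h_W=h^*\}$. Distance to $\mathcal H^*$ is measured in $\|\cdot\|_{2,1}$.

If $\phi-\phi(0)$ is odd, two columns $w,-w$ can be replaced by zeros without changing $h^*$. In that case we take $W^*$ to have no opposite nonzero columns, which loses no generality.

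Let $\operatorname{row}(W)$ index the nonzero rows of $W$, and let $\mathcal W_s=\{W\in\mathcal W:|\operatorname{row}(W)|\le s\}$ for $1\le s\le d$. We assume $W^*\in\mathcal W_s$; the choice $s=d$ is allowed. For $0<\delta\le1/8$, write
$$s_*=|\operatorname{row}(W^*)|,\qquad r=\operatorname{rank}W^*,\qquad L=\log(1/\delta),\qquad p=s\log(ed/s)+L.$$
Let $P_W$ be the orthogonal projector onto the column space of $W$. An estimate $W$ achieves

- *sparse recovery* if its support equals that of $W^*$ after a permutation of columns;
- *low-rank recovery with accuracy $\alpha$* if $\operatorname{rank}W=r$ and $\|P_W-P_{W^*}\|\le\alpha$.

Define the gradient operator $\mathcal J_W:\mathbb R^d\to L^2$ by $\mathcal J_Wv=\partial_vh_W$. Its singular values $\sigma_l(\mathcal J_W)$, in decreasing order, are the square roots of the eigenvalues of $\mathbb E[\nabla h_W\nabla h_W^\top]$. Three gaps govern recovery:
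$$\Delta_0=\min_{j\in\operatorname{row}(W^*)}\|\partial_jh^*\|_{L^2},\qquad \Delta_*=\sigma_r(\mathcal J_{W^*}),$$
$$\Delta_1=\inf\big\{\|h_W-h^*\|_{L^2}:\ W\in\mathcal W,\ \operatorname{dist}(W,\mathcal H^*)\ge\beta/6\big\}.$$
In $\Delta_1$, the number $\beta>0$ is a lower bound on the moduli of the nonzero entries of $W^*$. An empty infimum is $+\infty$, and $\Delta_*$ is used only for $r\ge1$.

## 5 ALGORITHM DESIGN

For $\tau>0$ we use the clipped reciprocal weight
$$\omega_\tau(t)=\Big(\frac1{t+\tau}-\frac1{3\tau}\Big)_+ .$$
It is at least $1/(6\tau)$ on $[0,\tau]$ and vanishes on $[2\tau,\infty)$. Let $\Lambda_N$ be any upper bound on $\max_{\mathcal W}\|\nabla f_N\|_F$, and take any $\gamma>6\tau\Lambda_N$. Ties in the minimizations below are broken arbitrarily.

**Algorithm 1** Sparse recovery

*Input:* the data and $s,\lambda,\tau,\sigma,\delta$. *Output:* $W_{N,1}$.

1. Compute $\overline W\in\operatorname{argmin}_{\mathcal W_s}\ f_N(W)+\lambda|\operatorname{row}(W)|$.
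2. With $c_0,C_0$ from Theorem 6.1, set $\eta^2=C_0\sigma^2(|\operatorname{row}(\overline W)|+L)/(c_0N)$. Compute the pilot
$$\widehat W\in\operatorname{argmin}\big\{\|W\|_{2,1}:\ W\in\mathcal W,\ \|h_W-h_{\overline W}\|_{L^2}\le\eta\big\}.$$
3. Return
$$W_{N,1}\in\operatorname*{argmin}_{W\in\mathcal W}\ f_N(W)+\gamma\sum_{j,k}\omega_\tau(|\widehat W_{jk}|)\,|W_{jk}|.$$

**Algorithm 2** Low-rank recovery

*Input:* the data and $s,\tau$. *Output:* $W_{N,*}$.

1. Compute the pilot $\widehat W\in\operatorname{argmin}_{\mathcal W_s}f_N$.
2. Return
$$W_{N,*}\in\operatorname*{argmin}_{W\in\mathcal W_s}\ f_N(W)+\gamma\sum_{l}\omega_\tau\big(\sigma_l(\mathcal J_{\widehat W})\big)\,\sigma_l(W).$$

**Remark 5.1** These estimators differ from those of WRM. The pilots use row sparsity, and clipping removes the bias on large coefficients. The group norm and the gradient operator keep spurious cancelling neurons from affecting the weights. No proximal term or local ball is needed.

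## 6 THE THEORETICAL RESULTS

**Assumption 6.1** The activation $\phi$ is real analytic and not affine, and each derivative $\phi^{(j)}$, $j\ge1$, is bounded.

**Assumption 6.2** (Sigmoid type). The function $\phi-\phi(0)$ is odd, and $\phi^{(j)}(0)\ne0$ for all odd $j<2K$.

**Remark 6.1** The sigmoid, tanh, erf and arctan satisfy both assumptions. Softplus and GELU satisfy the first. Assumption 6.1 is in force throughout.

### 6.1 THEORETICAL RESULTS FOR THE TWO ESTIMATORS

#### 6.1.1 ERROR BOUNDS

**Theorem 6.1** (Risk bound). *There are constants $c_0,C_0,C$ such that, if $N\ge Cp$, the following holds with probability at least $1-\delta$. For every $W\in\mathcal W_s$, with $m=|\operatorname{row}(W)\setminus\operatorname{row}(W^*)|$,*
$$f_N(W)-f_N(W^*)\ge c_0\|h_W-h^*\|_{L^2}^2-C_0\sigma^2\,\frac{s_*+m\log(ed/m)+L}{N}.\tag{1}$$
*The term $m\log(ed/m)$ is zero when $m=0$.*

**Proof** Normalized differences of networks form a precompact family, to which we apply truncation and chaining. See Appendix A.2.

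For $0<\kappa\le1$, call $W$ *$\kappa$-reduced* if
$$\|w_j+w_k\|\ge\kappa\|w_j\|\quad\text{for all }j,k.$$
This permits zero, repeated and collinear columns. Every matrix without opposite nonzero columns satisfies it for some $\kappa$. For $0<\beta\le1$, define two classes:

- $\mathcal A(\beta)$ consists of the $\kappa$-reduced $W\in\mathcal W$ whose nonzero entries have modulus at least $\beta$.
- $\mathcal B(r,s,\beta)$ consists of the $\kappa$-reduced $W\in\mathcal W_s$ of rank $r$ with $\sigma_r(W)\ge\beta$. We set $\mathcal B(0,s,\beta)=\{0\}$.

Let $D_1$ be the largest odd integer at most $K$. For $2\le r\le K$, let
$$D_r=2\Big\lfloor\frac{K-r}2\Big\rfloor+3,$$
the largest odd integer at most $K-r+3$. In particular, $D_2=2\lfloor K/2\rfloor+1$.

**Lemma 6.1** (Gradient gap). *Suppose Assumption 6.2 holds and $K\ge3$. Let $W\in\mathcal W$ be $\kappa$-reduced, and let $v$ be a unit vector with $\|W^\top v\|\ge\beta$. Then*
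$$\|\partial_vh_W\|_{L^2}\ge c\beta^{D_2}.$$
*If also $W$ has rank $r$ and $\sigma_r(W)\ge\beta$, then $\|\partial_vh_W\|_{L^2}\ge c\beta^{D_r}$.*

**Proof** Linear factors eliminate the neurons off one line, and a count of sign changes handles those on it. See Appendix A.3.

**Lemma 6.2** (Explicit Łojasiewicz inequality). *Suppose Assumption 6.2 holds, $K\ge3$ and $W^*\in\mathcal A(\beta)$. For $W\in\mathcal W$, put $\rho_0=\min\{\beta,\operatorname{dist}(W,\mathcal H^*)\}$. Then*
$$\|h_W-h^*\|_{L^2}\ge c\,\rho_0^{2K-2}\big(\rho_0+\beta\sqrt{s_*}\big).$$

**Proof** Small odd moments force the columns of $W$ and $-W^*$ into nearly opposite pairs. See Appendix A.4.

#### 6.1.2 SPARSE AND LOW-RANK RECOVERY

**Theorem 6.2** (Finite-sample selection). *The gaps $\Delta_0,\Delta_1,\Delta_*$ are positive. If $N\ge Cp$, both statements below hold with probability at least $1-\delta$.*

*(i) Let the nonzero entries of $W^*$ have modulus at least $\beta$, and let $\tau=\beta/3$. If*
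$$C\sigma^2\frac{s_*+\log(ed)+L}{N}<\lambda\le c\Delta_0^2,\qquad C\sigma^2\frac{s_*+L}{N}\le\Delta_1^2,\tag{2}$$
*then Algorithm 1 achieves sparse recovery, and $\|h_{W_{N,1}}-h^*\|_{L^2}^2\le C\sigma^2(s_*+L)/N$.*

*(ii) If $r\ge1$ and $C\sigma\sqrt{p/N}\le\tau\le\Delta_*/3$, then Algorithm 2 satisfies*
$$\operatorname{rank}W_{N,*}=r,\qquad \|P_{W_{N,*}}-P_{W^*}\|\le\frac{C\sigma}{\Delta_*}\sqrt{\frac pN}.$$

**Proof** The weights vanish on the true structure and act as an exact penalty off it. See Appendix A.5.

Let $N_{\rm sp}$ be the least $N$ at which some estimator achieves sparse recovery with probability at least $1-\delta$ for every $W^*\in\mathcal A(\beta)$. Define $N_{\rm lr}$ in the same way for low-rank recovery with accuracy $\alpha$ over $\mathcal B(r,s,\beta)$.

**Theorem 6.3** (Optimal sample size). *Suppose Assumption 6.2 holds and $K\ge3$. There is $\kappa_0(K)>0$ such that the following holds for $0<\kappa\le\kappa_0$, $d\ge2$, $0<\beta\le1/(2K)$ and $\sigma\ge\beta^2$.*

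*(i) We have*
$$N_{\rm sp}\asymp\sigma^2\left(\frac{\log(1/\delta)}{\beta^{4K-2}}+\frac{\log d}{\beta^{4\lfloor K/2\rfloor+2}}\right).\tag{3}$$

*(ii) For $1\le r\le K$, $r<s\le d$ and $0<\alpha\le1/16$,*
$$N_{\rm lr}\asymp\sigma^2\,\frac{s\log(ed/s)+\log(1/\delta)}{\alpha^2\beta^{2D_r}}.\tag{4}$$
*Even distinguishing $\mathcal B(r,s,\beta)$ from $\mathcal B(r-1,s,\beta)$ with error probability at most $\delta$ requires $N\ge c\sigma^2\beta^{-2D_r}\log(1/\delta)$.*

*Algorithms 1 and 2 attain (3) and (4), respectively. Algorithm 2 does so without knowing $r$ or $\beta$.*

**Proof** The upper bounds insert Lemmas 6.1 and 6.2 into Theorem 6.2. The lower bounds use regular polygons. See Appendix A.6.

**Remark 6.2** The upper bounds hold for all $\kappa\in(0,1]$. They also hold for all $\sigma\ge0$ after adding $Cp$ samples, with $\tau>0$ small enough when $\sigma=0$. Some condition against cancellation is necessary: as $\epsilon\to0$, columns $w$ and $-(1-\epsilon)w$ become indistinguishable from two zero columns.

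**Remark 6.3** For large $K$, the exponent of $1/\beta$ in (4) is at most about half of $4K-2$. Thus a network can be factored correctly at sample sizes where its support cannot yet be recovered.

## 7 CONCLUSION

Weighted regularization, with suitable pilots and clipped weights, recovers sparse and low-rank sigmoid networks from a minimax-optimal number of noisy samples. The exponents are explicit in the width and the rank. The constants come partly from compactness, and we do not track their dependence on $K$ or $\kappa$. As in WRM, the estimators require global minimization, and we make no claim about running time. For the rank alone, without the column space, we determine the exponent of $\beta$ but not the optimal dependence on dimension.

## REFERENCES

G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

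Anonymous. Weighted regularization method for efficient neural network compression. Manuscript under double-blind review, n.d.

K. Chen, H. Dong, and K.-S. Chan. Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 2013.

I. Diakonikolas, D. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In *COLT*, 2020.

V. Dinh and L. S. T. Ho. Consistent feature selection for analytic deep neural networks. In *NeurIPS*, 2020.

N. Doss, Y. Wu, P. Yang, and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

J. Du, Z. Li, Z. Gu, and L. Feng. A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565, 2025.

J. Feng and N. Simon. Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592, 2017.

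S. Fridovich-Keil and M. Pilanci. A recovery guarantee for sparse neural networks. arXiv:2509.20323, 2025.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

S. Hundrieser, T. Manole, D. Litskevich, and A. Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

R. Misawa, A. Munemasa, and M. Sawa. Antipodality of spherical designs with odd harmonic indices. arXiv:2410.09471, 2024.

S. Oymak. Learning compact neural networks with regularization. In *ICML*, 2018.

A. Samarov. Exploring regression structure using nonparametric functional estimation. *JASA*, 1993.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

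H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

K. Zhong, Z. Song, P. Jain, P. Bartlett, and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. In *ICML*, 2017.

H. Zou. The adaptive lasso and its oracle properties. *JASA*, 2006.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 2008.

## A APPENDIX

### A.1 PRELIMINARY

Throughout, $n=2K$ and $\chi(z)=\min\{1,(2-\|z\|)_+\}$. A *copy* of $W^*$ is a member of $\mathcal H^*$ obtained from $W^*$ by permuting columns and changing the signs of some of them. The first lemma is an identifiability statement of the classical kind (Sussmann, 1992).

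**Lemma A.1** *Every $V\in\mathcal H^*$ becomes a copy of $W^*$ when a suitable set of its columns is set to zero. The three gaps are positive.*

**Proof** Choose $\theta$ so that $y\mapsto\theta^\top y$ is injective on $\{0,\pm v_k,\pm w_k^*\}$. Comparing Taylor coefficients along $\mathbb R\theta$ gives
$$\sum_k(\theta^\top v_k)^j=\sum_k(\theta^\top w_k^*)^j\quad\text{whenever }\phi^{(j)}(0)\ne0.$$
For distinct $t>0$, the sequences $(t^j)_j$ are linearly independent on any infinite set of exponents. The even and odd parts of $\phi$ have bounded derivatives, so each is affine or has infinitely many nonzero Taylor coefficients.

Suppose the even part is not constant. The even exponents show that $V$ and $W^*$ have equally many columns in $\{y,-y\}$ for each $y\ne0$. So $V$ is a copy.

Otherwise $\phi-\phi(0)$ is odd and not affine. The odd exponents show that the multiplicity of $y$ minus that of $-y$ is the same in both matrices. So $V$ consists of the nonzero columns of $W^*$, opposite pairs, and zeros. Zeroing the pairs gives a copy.

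Compactness gives $\Delta_1>0$. If $\partial_vh^*=0$ for a unit vector $v$, then $(I-vv^\top)W^*\in\mathcal H^*$. By the first part, this matrix has $\|\cdot\|_{2,1}$ norm at least $\|W^*\|_{2,1}$, which forces $v^\top W^*=0$. Hence $\Delta_0,\Delta_*>0$. ∎

**Lemma A.2** *Let $0\le j_1<\dots<j_n$ be integers of one parity. Let $f$ be a smooth function of that parity, all of whose derivatives grow at most polynomially. Suppose its Taylor polynomial of order $j_n$ at $0$ lies in $\operatorname{span}\{t^{j_i}\}$. Then, for all real $c_k,t_k$,*
$$\Big|\sum_{k=1}^nc_kf(t_k)\Big|\le C\big(1+\max_k|t_k|\big)^C\max_i\Big|\sum_{k=1}^nc_kt_k^{j_i}\Big|,$$
*where $C$ depends only on $f$ and the exponents.*

**Proof** By parity and continuity, assume the $t_k$ are distinct points of $(0,T]$, with $T=\max_k t_k$. By Descartes' rule of signs, a unique $P=\sum_iP_it^{j_i}$ interpolates $f$ at these points. It suffices to show $|P_i|\le C(1+T)^C$.

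We prove this by induction on the number of nodes, without using parity. The function $f/t^{j_1}$ is smooth, with derivatives of polynomial growth. By Rolle's theorem, $(f/t^{j_1})'$ and $(P/t^{j_1})'$ agree at $n-1$ distinct points of $(0,T]$. The induction hypothesis, with exponents $j_i-j_1-1$ for $i\ge2$, bounds $P_2,\dots,P_n$. Evaluating $f/t^{j_1}=P/t^{j_1}$ at one node then bounds $P_1$. This last step also covers a single node. ∎

**Lemma A.3** *Let $\varphi\in\{\phi,\phi'\}$. Let $G(z)=\sum_{k\le n}c_k\varphi(a_k^\top z)$ on $\mathbb R^n$, with real $c_k$, $\|a_k\|\le R$ and $\|G\|_{L^2}=1$. Then, for every $l\ge0$ and for $Z\sim\mathcal N(0,I_n)$,*
$$\|\nabla^lG(z)\|_F\le C_l(1+\|z\|)^{C_l},\qquad \mathbb E\big[\min\{1,|G(Z)|\}\chi(Z)\big]\ge c.$$

**Proof** Put $J=\{j\ge0:\varphi^{(j)}(0)\ne0\}$ and $M_j=\sum_kc_ka_k^{\otimes j}$. Let $J_0$ contain the $n$ smallest members of $J$ of each parity, or all members of that parity if there are fewer. Set $\mu=\max_{j\in J_0}\|M_j\|_F$.

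For $j\in J\setminus J_0$, apply Lemma A.2 to $f(t)=t^j$ and $t_k=a_k^\top\theta$, for unit $\theta$. By polarization, $\|M_j\|_F\le C_j\mu$ for every $j\in J$.

For a unit vector $v$,
$$\partial_v^lG(z)=\sum_kc_k(a_k^\top v)^l\varphi^{(l)}(a_k^\top z).$$
Split $\varphi^{(l)}$ into even and odd parts. Expand a polynomial part directly. To a nonpolynomial part, apply Lemma A.2 with its first $n$ Taylor exponents. Only finitely many $M_j$ occur, all with $j\in J$. Hence
$$\|\nabla^lG(z)\|_F\le C_l\,\mu\,(1+\|z\|)^{C_l}.$$
Taking $l=0$ gives $\mu\ge c$.

By Arzelà–Ascoli, the functions $G/\mu$ are precompact for locally uniform convergence of all derivatives. Since $\nabla^jG(0)=\varphi^{(j)}(0)M_j$, every limit has a nonzero derivative at $0$ of some order in $J_0$. So no limit vanishes identically on the unit ball. It follows that $\mathbb E[\min\{1,|G|/\mu\}\chi]\ge c$ uniformly. This also gives $1/\mu\ge c$. Thus $\mu\asymp1$, and both claims follow. ∎

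A difference of two networks depends on at most $n$ orthonormal directions. Lemma A.3 therefore gives, for $W,V\in\mathcal W$ in any dimension,
$$\|\mathcal J_W-\mathcal J_V\|\le\|\nabla(h_W-h_V)\|_{L^2}\le C_1\|h_W-h_V\|_{L^2}.\tag{5}$$
Under Assumption 6.2, evaluating derivatives at $0$ gives, for odd $j<2K$,
$$\Big\|\sum_kw_k^{\otimes j}-\sum_kv_k^{\otimes j}\Big\|_F\le C\|h_W-h_V\|_{L^2},\tag{6}$$
$$\Big\|\sum_k(v^\top w_k)\,w_k^{\otimes(j-1)}\Big\|_F\le C\|\partial_vh_W\|_{L^2}.\tag{7}$$
For (7) we use $\varphi=\phi'$.

### A.2 THE PROOF OF THEOREM 6.1

Write $\|g\|_N^2=N^{-1}\sum_ig(x_i)^2$ and $\langle\xi,g\rangle_N=N^{-1}\sum_i\xi_ig(x_i)$.

**Lemma A.4** *Let $\mathcal S$ be a family of subsets of $\{1,\dots,d\}$. Let $\bar p\ge1$ satisfy $\bar p\ge\max_{S\in\mathcal S}|S|+\log|\mathcal S|$, and let $N\ge C\bar p$. With probability at least $1-4e^{-\bar p}$,*
$$\|g\|_N\ge c\|g\|_{L^2},\qquad \langle\xi,g\rangle_N\le C\sigma\sqrt{\bar p/N}\,\|g\|_N$$
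*for all $g=h_W-h_V$ with $W,V\in\mathcal W$ and $\operatorname{row}(W)\cup\operatorname{row}(V)$ contained in a member of $\mathcal S$.*

**Proof** Append $n$ dummy Gaussian coordinates to the inputs and add them to every $S$. After division by its $L^2$ norm, each nonzero $g$ equals $G(U^\top x)$. Here $G$ lies in the family $\mathcal G$ of Lemma A.3 with $\varphi=\phi$, and $U$ has $n$ orthonormal columns supported in some $S$. We prove the bounds for these normalized functions.

**Step 1. Entropy.** Put $\langle z\rangle=(1+\|z\|^2)^{1/2}$. Choose $b\ge n$ so that the derivatives of order at most $2n$ of each $G\in\mathcal G$ are bounded by $C\langle z\rangle^{b-n}$. Define $\|G\|_w=\sup_z|G(z)|\langle z\rangle^{-b}$.

The functions $G\langle z\rangle^{-b}$ are bounded in $C^{2n}$, and are smaller than $\epsilon$ outside a union of $C/\epsilon$ unit cubes. A bounded subset of $C^{2n}([0,1]^n)$ has uniform $\epsilon$-entropy at most $C\epsilon^{-1/2}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). So $\mathcal G$ has entropy at most $C\epsilon^{-3/2}$ in $\|\cdot\|_w$.

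Cover the pairs $(G,U)$, separately for each $S$, in the metric $\|G-G'\|_w+\|U-U'\|$. The logarithm of the total size of these $\epsilon$-nets is at most
$$C\epsilon^{-3/2}+C\bar p\log(C/\epsilon).\tag{8}$$

**Step 2. The design.** Put $q=2b+2$ and $T=(N/\bar p)^{1/(2b)}\ge1$. On $\mathbb R^N$, define the norm
$$\|a\|_\star=\inf\big\{\bar p^{-1/2}\|a'\|_2+N^{-1/q}\|a''\|_q:\ a=a'+a''\big\}.$$
It is monotone in the moduli of the entries and $\bar p^{-1/2}$-Lipschitz for the Euclidean norm. Its mean at a standard Gaussian vector is at most $C$.

Apply Gaussian concentration on $1/2$-nets of the unit spheres of the spaces $\mathbb R^S$. These nets have at most $e^{C\bar p}$ points in total. With probability at least $1-e^{-\bar p}$, we obtain $\|(u^\top x_i)_i\|_\star\le C\|u\|$ for all $u$ supported in some $S$. Summing over columns gives
$$\big\|(\|A^\top x_i\|)_i\big\|_\star\le C\|A\|\tag{9}$$
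for each matrix $A$ with $n$ columns supported in one $S$. The all-ones vector has $\|\cdot\|_\star$ norm at most $1$.

If $\|a\|_\star\le C$, then for every $\tilde a\in\mathbb R^N$,
$$\|a\|_2^2\le CN,\qquad\sum_i\min\{T,|a_i|\}^q\le CN,\qquad\sum_i\min\{T,|a_i|\}^{2b}\tilde a_i^2\le CN\|\tilde a\|_\star^2.\tag{10}$$
The first two bounds follow by splitting $a=a'+a''$ and using $\bar p\le N=T^{q-2}\bar p$. For the third, split $\tilde a$. On $\tilde a'$, bound the weights by $T^{2b}$. On $\tilde a''$, use Hölder's inequality with exponents $q/(2b)$ and $q/2$, together with the second bound.

**Step 3. The empirical norm.** We use a small-ball argument (Mendelson, 2015). The function $\Psi_G=\min\{1,|G|\}\chi$ takes values in $[0,1]$ and has mean at least $c$. Also,
$$|\Psi_G(z)-\Psi_{G'}(z')|\le C\big(\|G-G'\|_w+\|z-z'\|\big).$$
By (9) and (10), the empirical mean of $\Psi_G(U^\top x_i)$ is $C$-Lipschitz in $(G,U)$ for each $S$. Apply Hoeffding's inequality on a net of small constant radius, which has at most $e^{C\bar p}$ points by (8). Since $N\ge C\bar p$, all the empirical means exceed $c/4$, except with further probability $e^{-\bar p}$. Hence $\|g\|_N\ge c/4$.

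**Step 4. The noise.** Put $G_T(z)=G(z)\chi(z/T)$ and $g_T(x)=G_T(U^\top x)$. Then $|G_T(z)|\le C\min\{T,1+\|z\|\}^b$, and
$$|G_T(z)-G'_T(z')|\le C\min\{T,1+\|z\|+\|z'\|\}^b\big(\|G-G'\|_w+\|z-z'\|\big).$$
By (9) and (10), $\|g_T\|_N\le C$, and $(G,U)\mapsto g_T$ is $C$-Lipschitz into $\|\cdot\|_N$ for each $S$. Condition on the inputs. Dudley's inequality with (8), followed by Gaussian concentration, gives
$$\sup_g\langle\xi,g_T\rangle_N\le C\sigma\sqrt{\bar p/N}$$
except with probability $e^{-\bar p}$.

By the second bound in (10), $g$ and $g_T$ differ on at most $m_0=\min\{N,C\bar p/T^2\}$ samples, where we take $C\ge1$. The logarithm of the number of index sets of size at most $m_0$ is bounded by
$$m_0\log(eN/m_0)\le C\bar p\,T^{-2}\log(eT^q)\le C\bar p.$$
A chi-square tail bound and a union bound give $\sum_{i\in I}\xi_i^2\le C\sigma^2\bar p$ for all these sets $I$, except with probability $e^{-\bar p}$. Since $|g-g_T|\le|g|$, Cauchy–Schwarz yields
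$$\langle\xi,g-g_T\rangle_N\le C\sigma\sqrt{\bar p/N}\,\|g\|_N.$$
Adding the two noise bounds and using Step 3 proves the lemma. ∎

To prove the theorem, apply Lemma A.4 for $m=0,\dots,s$ with
$$\mathcal S_m=\{\operatorname{row}(W^*)\cup M:|M|=m\},\qquad\bar p_m=s_*+3m\log(ed/m)+L+2\le Cp.$$
The failure probabilities sum to at most $4e^{-2}\delta\sum_{m\ge0}e^{-3m}<\delta$. For $g=h_W-h^*$,
$$f_N(W)-f_N(W^*)=\tfrac12\|g\|_N^2-\langle\xi,g\rangle_N\ge\tfrac14\|g\|_N^2-C\sigma^2\bar p_m/N.$$
This implies (1). ∎

### A.3 THE PROOF OF LEMMA 6.1

We treat three cases together:

- (a) the first assertion, with $D=D_2$;
- (b) the second assertion for $r\ge2$, with $D=D_r$;
- (c) the second assertion for $r=1$, with $D=D_1$.

In each case $D<2K$. Put $a_k=v^\top w_k$, and order the columns so that $|a_1|$ is largest. Then $\|w_1\|\ge|a_1|\ge\|a\|/\sqrt K\ge\beta/\sqrt K$.

**Step 1. One linear form that eliminates $r-1$ columns.** In case (b), take a singular value decomposition $W=U\Sigma Y$ with $Y=[y_1,\dots,y_K]$ and $YY^\top=I_r$. Then $a=Y^\top\zeta$ for some $\zeta$ with $\|\zeta\|=\|a\|$. Hence $\|y_1\|^2\ge1/K$.

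By Cauchy–Binet, the squares of the $r\times r$ minors of $Y$ containing the first column sum to
$$1-\det(I_r-y_1y_1^\top)=\|y_1\|^2.$$
One such minor therefore has modulus at least $c$. Since all $\|y_k\|\le1$, the vector $y_1$ is at distance at least $c$ from the span of the other $r-1$ columns of this minor. So $w_1$ is at distance at least $c\beta$ from the span of the corresponding columns of $W$.

We obtain a linear form $\ell$ that vanishes on those $r-1$ nonzero columns, with $\ell(w_1)=1$ and $\|\ell\|\le C/\beta$. In cases (a) and (c), set $\ell=0$.

**Step 2. Rescaling.** Identify the column space isometrically with a subspace of $\mathbb R^K$. Define
$$z_k=\big(v^\top w_k/a_1,\ \ell(w_k),\ w_k/\|w_1\|\big)\in\mathbb R^{K+2}.$$
With superscripts denoting coordinates,
$$z_1^{(1)}=1,\qquad|z_k^{(1)}|\le1,\qquad\|z_1\|\le\sqrt3,\qquad\|z_1+z_k\|\ge\kappa.\tag{11}$$
The other $z_k$ need not be uniformly bounded.

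We claim that some monomial $F$ of odd degree at most $D$, divisible by $z^{(1)}$, satisfies $|\sum_kF(z_k)|\ge c$. The map $w_k\mapsto z_k$ is linear with norm at most $C/\beta$. By (7), the claim therefore gives
$$c\le C\beta^{-D}\|\partial_vh_W\|_{L^2},$$
which is the lemma.

**Step 3. Reduction to a line.** If the claim fails, there is a sequence of configurations along which all these monomial sums tend to zero. Pass to a subsequence with the following properties:

- the rank and the indices chosen in Step 1 are fixed;
- $z_1$ converges to a vector $z_\infty$;
- each $z_k$ is always zero, or its direction $u_k=z_k/\|z_k\|$ converges.

Call $k$ *aligned* if $z_k\neq0$ and its limiting direction is parallel to $z_\infty$. Let $n_0\ge1$ count the aligned indices. By (11), the aligned vectors are bounded. Along a further subsequence, they converge to $\lambda_kz_\infty$, where
$$\lambda_1=1,\qquad-1<\lambda_k\le1.$$

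For a nonzero, nonaligned $z_k$, consider the linear form
$$z\mapsto\big\langle z,\ z_\infty-\langle z_\infty,u_k\rangle u_k\big\rangle.$$
It vanishes exactly at $z_k$ for every term of the sequence. It converges to a form that is nonzero at $z_\infty$.

In case (b), $z_\infty^{(2)}=1$, while $z^{(2)}$ vanishes on the $r-1$ columns chosen in Step 1. Those columns are therefore nonaligned, and we replace their $r-1$ forms by the single form $z^{(2)}$.

Let $M$ be the product of all these forms with $z^{(1)}$ or $(z^{(1)})^2$, chosen so that its degree $m$ is odd. Then
$$m\le K-n_0+2\ \text{ in (a)},\qquad m\le K-n_0-r+4\ \text{ in (b)},\qquad m=1\ \text{ in (c)}.$$
Put $q_0=\lfloor(n_0-1)/2\rfloor$. The odd integer $m+2q_0$ is at most $K+1$, $K-r+3$ and $K$ in the three cases. Hence $m+2q_0\le D$.

For $0\le i\le q_0$, the polynomial $M(z)(z^{(1)})^{2i}$ is a combination of the monomials in the claim, with bounded coefficients. Its sum over the $z_k$ therefore tends to zero. Only aligned indices contribute, and the limit of $M$ is nonzero at $z_\infty$. Thus
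$$\sum_{k\text{ aligned}}\lambda_k^{m+2i}=0,\qquad 0\le i\le q_0.\tag{12}$$

**Step 4. Counting sign changes.** We finish with the classical Descartes–Laguerre argument. For $x>0$, let
$$S(x)=\#\{k:\lambda_k\ge x\}-\#\{k:\lambda_k\le-x\}.$$
For odd $j$, we have $\sum_k\lambda_k^j=j\int_0^1x^{j-1}S(x)\,dx$.

The integer-valued function $S$ vanishes above $1$, is positive just below $1$, and has total variation at most $n_0$. The jump at $1$ uses at least one unit of variation, and each sign change uses at least two. So $S$ has at most $q_0$ sign changes. Choose one point $t_i\in(0,1)$ at each change, so that $S(x)\prod_i(x^2-t_i^2)\ge0$ almost everywhere. Then
$$\int_0^1x^{m-1}\prod_i(x^2-t_i^2)\,S(x)\,dx>0.$$
By (12), this integral is zero. The contradiction proves the claim. ∎

### A.4 THE PROOF OF LEMMA 6.2

**Lemma A.5** *Let $z_1,\dots,z_n\in\mathbb R^d$, with $n=2K\ge4$ and $t=\max_i\|z_i\|\le R$. The cost of a perfect matching of the indices is the largest value of $\|z_i+z_j\|$ over its pairs. Let $\rho$ be the minimum cost. Then*
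$$\epsilon:=\max_{j<n,\ j\text{ odd}}\Big\|\sum_iz_i^{\otimes j}\Big\|_F\ge c\,t\,\rho^{n-2}.$$

**Proof** Assume $\rho>0$. Join two points of $\{\pm z_i\}$ when their distance is at most $\rho/(4n)$. The connected components have diameter below $\rho/2$, and negation permutes them. Points in a component equal to its own negative have norm below $\rho/4$.

Suppose every component $\mathcal C$ contained as many $z_i$ as $-\mathcal C$, counting multiplicity. We could then match across distinct opposite components and match the remaining points arbitrarily. The cost would be below $\rho$, which is impossible. Fix a component $\mathcal C$ for which the counts differ. Necessarily $\mathcal C\ne-\mathcal C$.

Choose a unit vector $\theta$ with $|\theta^\top y|\ge c_1\|y\|$ for all $y=z_i\pm z_j$, including $i=j$. For small $c_1=c_1(n)$, a random direction in the span of the $z_i$ has this property with positive probability.

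Put $b_i=\theta^\top z_i$ and $\varrho=c_1\rho/(12n)$. Projections of points in different components are at least $3\varrho$ apart. Let $\Omega\subset\mathbb C$ be the union of the open discs of radius $\varrho$ centered at the projections of the points of $\mathcal C$. Every $\zeta\in\partial\Omega$ is at distance at least $\varrho$ from all $\pm b_i$. Since $\mathcal C\ne-\mathcal C$, it also satisfies $\varrho/2\le|\zeta|\le C$.

The polynomials $P(\zeta)=\prod_i(\zeta-b_i)$ and $Q(\zeta)=\prod_i(\zeta+b_i)$ have different numbers of zeros in $\Omega$. By Rouché's theorem, $|P|\le|P-Q|$ at some $\zeta\in\partial\Omega$. At that point, $|PQ|\le2|P-Q|^2$.

Newton's identities bound each odd elementary symmetric polynomial of the $b_i$ by $C\epsilon$. This follows by induction, since every term contains an odd power sum or an odd elementary polynomial of lower degree. Only these polynomials occur in $P-Q$, and its constant term is zero. Hence
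$$|P(\zeta)Q(\zeta)|\le C\epsilon^2|\zeta|^2.$$

On the other hand, $|\zeta^2-b_i^2|\ge\varrho\max\{|\zeta|,|b_i|\}$ for every $i$. Consider a longest $z_i$ and its partner in an optimal matching. Both have norm at least $t-\rho$, so both satisfy $\max\{|\zeta|,|b_i|\}\ge ct$. Therefore
$$|P(\zeta)Q(\zeta)|\ge c\rho^nt^2|\zeta|^{n-2}.$$
Combining the two bounds gives $\epsilon^2\ge c\rho^nt^2|\zeta|^{n-4}\ge ct^2\rho^{2n-4}$. ∎

Apply Lemma A.5 to the columns of $W$ and $-W^*$. If $\rho<\kappa\beta$, an optimal matching pairs every nonzero column of $-W^*$ with a column of $W$, because $W^*$ is $\kappa$-reduced. Modify $W$ as follows. Replace each column matched to some $-w_j^*$ by $w_j^*$. In each pair of columns of $W$, replace one by the negative of the other. The result lies in $\mathcal H^*$, so $\operatorname{dist}(W,\mathcal H^*)\le K\rho$.

Thus $\rho\ge c\rho_0$ whether or not $\rho<\kappa\beta$. Also $t\ge\max\{\rho/2,\beta\sqrt{s_*/K}\}$. Lemma A.5 and (6) now give Lemma 6.2. ∎

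### A.5 THE PROOF OF THEOREM 6.2

The gaps are positive by Lemma A.1. Work on the event of Theorem 6.1.

**Step 1. The rows.** Suppose $\overline W$ has $m$ false rows and misses $m'$ true rows. By (5), $\|h_{\overline W}-h^*\|_{L^2}^2\ge m'\Delta_0^2/C_1^2$. Choose $c$ in (2) so that $2\lambda\le c_0\Delta_0^2/C_1^2$. Optimality of $\overline W$ and (1) give
$$0\ge\lambda(m+m')-C_0\sigma^2\,\frac{s_*+m\log(ed)+L}{N}.$$
The lower bound on $\lambda$ forces $m=m'=0$.

Consequently $f_N(\overline W)\le f_N(W^*)$, and (1) gives $\|h_{\overline W}-h^*\|_{L^2}\le\eta$. The second condition in (2) gives $2\eta<\Delta_1$.

**Step 2. The weights.** Since $\|h_{\widehat W}-h^*\|_{L^2}\le2\eta$, some $V\in\mathcal H^*$ satisfies $\|\widehat W-V\|_{2,1}<\beta/6=\tau/2$. Let $V^\circ$ be the copy obtained from $V$ in Lemma A.1.

The matrix $W^*$ is feasible for the pilot, so $\|\widehat W\|_{2,1}\le\|V^\circ\|_{2,1}$. Hence
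$$\|V-V^\circ\|_{2,1}=\|V\|_{2,1}-\|V^\circ\|_{2,1}\le\|V\|_{2,1}-\|\widehat W\|_{2,1}<\tau/2.$$
Each entry of $\widehat W$ is therefore within $\tau$ of the corresponding entry of $V^\circ$. The weights vanish on the support of $V^\circ$ and are at least $1/(6\tau)$ elsewhere.

**Step 3. The support.** Zeroing the entries outside that support keeps a matrix in $\mathcal W$. Let $E\ne0$ be the part removed. The risk increases by at most $\Lambda_N\|E\|_F$, while the penalty decreases by at least $\gamma\|E\|_F/(6\tau)$, which is larger. So the support of $W_{N,1}$ is contained in that of $V^\circ$.

Comparison with $V^\circ$ gives $f_N(W_{N,1})\le f_N(W^*)$. By (1), $\|h_{W_{N,1}}-h^*\|_{L^2}\le\eta<\Delta_1$. So $W_{N,1}$ is within $\beta/6$ of a member of $\mathcal H^*$. By Lemma A.1, that member has at least $|\operatorname{supp}W^*|$ entries of modulus at least $\beta$. The inclusion of supports is therefore an equality, which proves (i).

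**Step 4. The rank.** By (1) and (5), every $W\in\mathcal W_s$ with $f_N(W)\le f_N(W^*)$ satisfies
$$\|\mathcal J_W-\mathcal J_{W^*}\|\le\epsilon:=C\sigma\sqrt{p/N}\le\tau.\tag{13}$$
Apply this to the pilot of Algorithm 2. By Weyl's inequality, the first $r$ weights vanish and the others are at least $1/(6\tau)$.

Truncating a singular value decomposition does not lengthen any column or create a nonzero row. The penalty comparison of Step 3 therefore shows $\operatorname{rank}W_{N,*}\le r$.

The penalty at $W^*$ is zero, so (13) also applies to $W_{N,*}$. Since $\epsilon<\Delta_*$,
$$\operatorname{rank}W_{N,*}\ge\operatorname{rank}\mathcal J_{W_{N,*}}\ge r.$$

Finally, let $v$ be a unit vector orthogonal to the columns of $W_{N,*}$. Then $\mathcal J_{W_{N,*}}v=0$, so
$$\Delta_*\|P_{W^*}v\|\le\|\mathcal J_{W^*}v\|_{L^2}\le\epsilon.$$
Orthogonal projectors $P,P'$ of equal rank satisfy $\|P-P'\|=\|P(I-P')\|$. This proves (ii). ∎

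### A.6 THE PROOF OF THEOREM 6.3

**Step 1. Upper bounds.** Every $W^*\in\mathcal A(\beta)$ has $s_*\le KR^2\beta^{-2}$. Run Algorithm 1 with
$$s=\min\{d,\lceil KR^2\beta^{-2}\rceil\},\qquad\tau=\beta/3,\qquad\lambda=c\beta^{2D_2}.$$
Lemmas 6.1 and 6.2 give
$$\Delta_0^2\ge c\beta^{2D_2},\qquad\Delta_1^2\ge c\beta^{4K-2}(1+s_*).$$
So the conditions of Theorem 6.2(i) hold once
$$N\ge C\Big[\beta^{-2}\log d+L+\sigma^2\beta^{-2D_2}\big(\beta^{-2}+\log d+L\big)+\sigma^2\beta^{-(4K-2)}L\Big].$$
For $K\ge3$, we have $3\le D_2\le2K-2$. Together with $\sigma\ge\beta^2$, this bounds the bracket by a constant times the right side of (3).

For $W^*\in\mathcal B(r,s,\beta)$, apply Lemma 6.1 to unit vectors in the column space. This gives $\Delta_*\ge c\beta^{D_r}$. Theorem 6.2(ii), with $\tau=C\sigma\sqrt{p/N}$, then gives the upper bound in (4). The requirement $N\ge Cp$ is absorbed because $\sigma\ge\beta^2\ge\beta^{D_r}$.

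**Step 2. A testing bound.** Consider $M\ge2$ networks at pairwise $L^2$ distance at most $\epsilon$. Their data laws have pairwise Kullback–Leibler divergence at most $N\epsilon^2/(2\sigma^2)$.

Suppose a test identifies each network with probability at least $1-\delta$. Under the first network, some answer $j\ne1$ has probability at most $\delta/(M-1)$. By data processing, the divergence of law $j$ from law $1$ is at least
$$(1-\delta)\log\frac{M-1}{\delta}-\log2\ge\frac14\log\frac M\delta.$$
Therefore
$$N\ge\frac{\sigma^2}{2\epsilon^2}\log\frac M\delta.\tag{14}$$

**Step 3. Polygons.** Put $\psi=\phi-\phi(0)$ and $t=2K\beta\le1$. For odd $m$ with $3\le m<2K$, let $\theta_k=2\pi k/m$ and
$$\Phi_m(y)=\sum_{k=0}^{m-1}\psi(y_1\cos\theta_k+y_2\sin\theta_k).$$
The Taylor terms of even degree vanish. A term of odd degree below $m$ involves only frequencies not divisible by $m$, so it sums to zero over $k$. As $\psi^{(m)}$ is bounded,
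$$|\Phi_m(y)|\le C\|y\|^m,\qquad\|\nabla\Phi_m(y)\|\le C\|y\|^{m-1}.\tag{15}$$
Because $m$ is odd, no two cosines $\cos\theta_k$ are opposite. Also $|\cos\theta_k|\ge1/m$ for all $k$, and $|\sin\theta_k|\ge1/m$ for $k\ne0$.

For $r\ge2$, take $m=D_r$ and a unit vector $v$ orthogonal to $e_1,\dots,e_{r-1}$. Let $W_v$ have the columns
$$t(\cos\theta_k\,e_1+\sin\theta_k\,v)\quad(1\le k<m),\qquad te_2,\dots,te_{r-1},$$
padded with zeros. There are $m+r-3\le K$ nonzero columns. Let $V$ have the nonzero columns $-te_1,te_2,\dots,te_{r-1}$. Then
$$h_{W_v}(x)-h_V(x)=\Phi_m(te_1^\top x,\ tv^\top x).$$
The nonzero eigenvalues of $W_vW_v^\top$ are $t^2(m/2-1)$, $t^2m/2$, and $r-2$ copies of $t^2$.

For $r=1$, take $m=D_1$ and $V=0$. Let $W_v$ have the nonzero columns $t\cos\theta_k\,v$ for $0\le k<m$. Then $h_{W_v}(x)-h_V(x)=\Phi_m(tv^\top x,0)$.

In both cases, $W_v$ has rank $r$ and $V$ has rank $r-1$, and all their nonzero singular values are at least $\beta$. By (15), the mean value theorem and Gaussian moment bounds,
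$$\|h_{W_v}-h_V\|_{L^2}\le C\beta^{D_r},\qquad\|h_{W_v}-h_{W_{v'}}\|_{L^2}\le C\beta^{D_r}\|v-v'\|.\tag{16}$$

None of the matrices in this step or the next has opposite nonzero columns. Their column Gram matrices, divided by $t^2$, lie in a finite set depending only on $K$. Hence they are all $\kappa_0$-reduced for some $\kappa_0(K)>0$.

**Step 4. The sparse lower bound.** Take $m=2K-1$. Consider the two matrices whose only nonzero row is the first, equal respectively to
$$t(\cos\theta_0,\dots,\cos\theta_{K-1})\qquad\text{and}\qquad-t(\cos\theta_K,\dots,\cos\theta_{2K-2},0).$$
Both lie in $\mathcal A(\beta)$, and they have $K$ and $K-1$ nonzero entries. Their networks differ by $\Phi_m(te_1^\top x,0)$, whose norm is at most $C\beta^{2K-1}$. By (14),
$$N_{\rm sp}\ge c\sigma^2\beta^{-(4K-2)}L.$$

Next take $r=2$ in Step 3. The $d$ matrices $V,W_{e_2},\dots,W_{e_d}$ lie in $\mathcal A(\beta)$ and have distinct row supports. By (14) and (16),
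$$N_{\rm sp}\ge c\sigma^2\beta^{-2D_2}\log d.$$
These two bounds complete the proof of (3).

**Step 5. The low-rank lower bound.** Applying (14) to $W_{e_r}$ and $V$ proves the assertion about distinguishing the two ranks.

For (4), we use the sparse Varshamov–Gilbert bound. It states that, for $1\le s'\le d'$, the $s'$-sparse unit vectors of $\mathbb R^{d'}$ contain a $1/2$-separated set of size $M\ge2$ with $\log M\ge cs'\log(ed'/s')$. Take $s'=s-r$ and use the last $d'=d-r$ coordinates. Since $s'\ge s/(K+1)$ and $d'/s'\ge d/s$, we have $\log M\ge cs\log(ed/s)$.

For each $u$ in this set, put
$$v_u=\sqrt{1-64\alpha^2}\,e_r+8\alpha u.$$
Then $W_{v_u}\in\mathcal B(r,s,\beta)$. For distinct $u,u'$,
$$1-\langle v_u,v_{u'}\rangle=32\alpha^2\|u-u'\|^2\in[8\alpha^2,\tfrac12].$$
The corresponding projectors are therefore at distance
$$\sqrt{1-\langle v_u,v_{u'}\rangle^2}\ge\sqrt8\,\alpha>2\alpha.$$
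So low-rank recovery with accuracy $\alpha$ identifies $u$. By (16), these networks are at pairwise distance at most $C\alpha\beta^{D_r}$. Inequality (14) gives the lower bound in (4). ∎
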